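\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\T{\mathrm{T}}
\def\flow{f_{\mathrm{low}}}

\begin{document}

\title{A nonlinear conjugate gradient method with optimal
$\cO(\epsilon^{-5/3})$ complexity for nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonlinear conjugate gradient methods often outperform gradient descent on
nonconvex problems, but their known complexity guarantees do not reflect this.
Chan--Renous-Legoubin and Royer proved that a restarted variant finds an
$\epsilon$-stationary point in $\cO(\epsilon^{-2})$ iterations, and asked
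whether a method of this family can have a strictly better bound.

We give such a method. It uses a safeguarded conjugacy parameter, stepsizes
obtained by interpolation, and restarts at averages of past iterates. It needs
$\cO(\epsilon^{-2})$ gradient evaluations if the gradient is Lipschitz
continuous, $\cO(\epsilon^{-7/4})$ if the Hessian is too, and
$\cO(\epsilon^{-5/3})$ if the first and third derivatives are Lipschitz
continuous. Intermediate rates hold under H\"older continuity, and the method
requires no knowledge of higher-order smoothness. The three orders above match
known lower bounds. The last one also removes a logarithmic factor from the
best dimension-free bound in the literature for any first-order method.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

We consider the unconstrained problem
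\[
  \min_{x\in\R^n} f(x),
\]
where $f$ is bounded below, possibly nonconvex, and has a Lipschitz continuous
gradient. For a tolerance $\epsilon>0$, we wish to bound the number of
iterations and evaluations needed to find $x$ with
\begin{equation}
\label{eq:eps}
  \|\nabla f(x)\|\le\epsilon .
\end{equation}
Norms are Euclidean for vectors and spectral for matrices. All the bounds
that we discuss are independent of $n$.

Gradient descent achieves~\eqref{eq:eps} in $\cO(\epsilon^{-2})$ iterations,
and no method has a better order without further assumptions~\cite{CDHS20}.
Additional smoothness helps, even if only $f$ and $\nabla f$ are evaluated.
Carmon et al.~\cite{CDHS17} combined accelerated gradient steps with negative
curvature steps. They obtained the bound $\cO(\epsilon^{-7/4}\log(1/\epsilon))$
for Lipschitz Hessians, and $\cO(\epsilon^{-5/3}\log(1/\epsilon))$ for
Lipschitz third derivatives. The first logarithm was removed by restarted
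momentum methods~\cite{LL23,MT24}, which also adapt to H\"older continuous
Hessians~\cite{MT25}. The second one is still present in the recent
parameter-free method of Xiong, Jerad and Cartis~\cite{XJC26}.
Zhou~\cite{Zhou26} showed that the exponents $7/4$ and $5/3$ cannot be improved.

Much less is known about nonlinear conjugate gradient (CG) methods, although
they are highly competitive in the experiments of~\cite{CDHS17,XJC26}. On
strongly convex problems, classical variants do no better than steepest descent
in the worst-case analysis of~\cite{DFST}. Accelerated rates for convex problems have
been obtained by falling back on accelerated gradient steps~\cite{KV21}. For
nonconvex problems, the work closest to ours is that of
Chan--Renous-Legoubin and Royer~\cite{CR22}. Their method restarts whenever the
direction fails a test with two exponents $p$ and $q$, and their main theorem
bounds the number of iterations by
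\begin{equation}
\label{eq:old}
  \cO(\epsilon^{-2})+\cO\big(\epsilon^{-\max\{1+p,\,2(1+p-q)\}}\big).
\end{equation}
Later bounds for nonlinear CG are also of order
$\epsilon^{-2}$~\cite{MMMC26,NKA24}. Whether a nonlinear CG method can provably
improve on gradient descent was left open in~\cite[Section 5]{CR22}.

We answer this question with a restarted nonlinear CG method that has
complexity $\cO(\epsilon^{-2})$ under the assumptions of~\cite{CR22}, and
\[
  \cO\big(\epsilon^{-\frac{4+3\nu}{2+2\nu}}\big)
\]
whenever the Hessian has smoothness of order $\nu\in[0,2]$. The case $\nu=2$
corresponds to Lipschitz third derivatives. There the bound is
$\cO(\epsilon^{-5/3})$, which closes the logarithmic gap
between~\cite{CDHS17,XJC26} and~\cite{Zhou26}.

The main difficulty is to go beyond $\epsilon^{-7/4}$. The analyses
in~\cite{LL23,MT24} work at distances of order $\epsilon^{1/2}$, where
$\nabla f$ is affine up to an error of order $\epsilon$. The rate
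$\epsilon^{-5/3}$ involves distances of order $\epsilon^{1/3}$, where this error
can be as large as $\epsilon^{2/3}$. We show that CG only needs $f$ to be nearly
quadratic \emph{along the segments joining its iterates}. If this fails, a search
along one line yields a large decrease. If it holds, a sequence of CG cycles
with geometrically decreasing budgets either makes a large decrease or finds an
$\epsilon$-stationary point. Turning a failed hypothesis into a decrease along
a line is an idea of~\cite{CDHS17}. Restarts based on the distance travelled,
averaging, and the error of the trapezoidal rule are used
in~\cite{LL23,MT24,MT25}.

Section~\ref{sec:ncg} describes the method, and Section~\ref{sec:wcc} contains
its analysis. Section~\ref{sec:reg} applies the result to the regression
problems studied in~\cite{CR22}. We conclude in Section~\ref{sec:conc}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
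\section{Nonlinear conjugate gradient framework}
\label{sec:ncg}

We first describe the iterations between two restarts, which form a
\emph{cycle}. We then explain how cycles are grouped into \emph{stages}.
Throughout, $L$ is a Lipschitz constant for $\nabla f$.

\subsection{Nonlinear conjugate gradient}

Iterates are numbered from $0$ within each cycle. With $g_k=\nabla f(x_k)$, they
obey the usual recurrences
\[
  d_0=-g_0,\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad
  d_{k+1}=-g_{k+1}+\beta_{k+1}d_k .
\]
Our default stepsize is that of linear CG, namely $\|g_k\|^2/q_k$, where the
curvature $q_k$ along $d_k$ is estimated from one function value:
\begin{equation}
\label{eq:q}
  q_k=\frac{2}{t_k^2}\big[f(x_k+t_kd_k)-f(x_k)-t_kg_k^\T d_k\big],
  \qquad t_k=\frac{\|g_k\|^2}{L\|d_k\|^2}.
\end{equation}

The Fletcher--Reeves and Polak--Ribi\`ere parameters are
\[
  \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad
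  \beta_k^{PR}=\frac{g_k^\T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.
\]
Given positive parameters $\beta_k$, we define
\[
  \omega_0=\|g_0\|^{-2},\qquad \omega_k=\frac{\omega_{k-1}}{\beta_k},\qquad
  \pi_k=\omega_k\|g_k\|^2=\prod_{i=1}^k\frac{\beta_i^{FR}}{\beta_i}.
\]
The cycles of a stage are numbered $j=0,1,\dots$, and cycle $j$ uses the constants
\[
  \kappa_j=2^{2^{-j}}\in(1,2],\qquad S_j=\kappa_j^5\,\epsilon^{-2}.
\]
We call $\beta_k>0$ \emph{admissible} in cycle $j$ if
\begin{equation}
\label{eq:adm}
  |\beta_k-\beta_k^{PR}|\le|\beta_k^{FR}-\beta_k^{PR}|
  \qquad\mbox{and}\qquad \kappa_j^{-1}\le\pi_k\le\kappa_j .
\end{equation}
The value $\beta_k^{FR}$ is always admissible, since it gives
$\pi_k=\pi_{k-1}$. One may therefore try any formula, and use $\beta_k^{FR}$
when the result is not admissible. This is in the spirit of classical hybrid
methods~\cite{GN92}. Our results hold for every admissible choice.

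\subsection{Nonlinear CG with averaged restarts}

Given iterates $x_0,\dots,x_m$ of a cycle and a number $S>\sum_{i<m}\omega_i$, let
\begin{equation}
\label{eq:avg}
  \bar x_m(S)=\sum_{i=0}^m w_ix_i,\qquad
  w_i=\frac{\omega_i}{S}\quad(i<m),\qquad w_m=1-\sum_{i<m}w_i .
\end{equation}
This is a variant of the residual smoothing used for linear
systems~\cite{HS52,ZW94}. To measure how far $f$ is from a quadratic on a
segment, we use the error of the trapezoidal rule,
\[
  \tau(x,y)=f(y)-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(y)\big)^\T(y-x).
\]
Finally, to \emph{scan} $(x,d)$ means to evaluate $f$ at the points
\begin{equation}
\label{eq:scan}
  x\pm 2^i\,\frac{\epsilon}{L}\,\frac{d}{\|d\|},\qquad
  i=0,1,\dots,3+\lceil 3\log_2N\rceil,
\end{equation}
where $N$ is the number of gradient evaluations made so far, over all stages.
Nothing is done if $d=0$.

Algorithm~\ref{alg:stage} describes one stage. The method runs stages
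repeatedly. The first one starts at a given point $x_{\mathrm{init}}$, and each
later one starts at the output of its predecessor. Both $f$ and $\nabla f$ are
evaluated at every point placed in the set $\cV$, and \emph{the method stops as
soon as one of these points satisfies}~\eqref{eq:eps}.

\begin{algorithm}[ht]
\caption{One stage of nonlinear CG with averaged restarts}
\label{alg:stage}
\emph{Inputs:} $z_0\in\R^n$, $\epsilon>0$, $L>0$. Set $\cV=\{z_0\}$, $j=0$,
$B_0=\infty$.
\begin{enumerate}
\item (\emph{Start cycle $j$.}) Set $x_0=z_j$, $d_0=-g_0$, $A_j=0$, $k=0$.
\item Compute $q_k$ from~\eqref{eq:q}. Go to Step 8 unless
  \begin{equation}\label{T1}\tag{T1} 0<q_k\le 2L\|g_k\|^2.\end{equation}
\item Set $\alpha_k=\min\{\|g_k\|^2/q_k,\ \omega_k(B_j-A_j)\}$ and
  $x_{k+1}=x_k+\alpha_kd_k$. Go to Step 8 unless
  \begin{equation}\label{T2}\tag{T2}
  f(x_{k+1})\le f(x_k)-\tfrac14\alpha_k\|g_k\|^2.\end{equation}
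\item (\emph{Accept the step.}) Add $x_{k+1}$ to $\cV$ and increase $A_j$ by
  $\alpha_k/\omega_k$. If now $A_j=B_j$, add $z_+=\bar x_{k+1}(\kappa_jS_j)$ to
  $\cV$, scan $(z_j,z_+-z_j)$, and go to Step 8.
\item Go to Step 8 unless
  \begin{equation}\label{T3}\tag{T3}
  |g_{k+1}^\T d_k|\le\tfrac18\|g_k\|^2.\end{equation}
\item Choose an admissible $\beta_{k+1}$. If $\sum_{i\le k+1}\omega_i<S_j$, set
  $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, increase $k$ by one, and go to Step 2.
\item (\emph{Restart.}) Add $z_{j+1}=\bar x_{k+1}(S_j)$ to $\cV$, set
  $B_{j+1}=4^{-(j+1)}A_0$, increase $j$ by one, and go to Step 1.
\item (\emph{End the stage.}) Scan $(x_k,d_k)$. If $\cV$ has at least two points,
  scan $(x,y-x)$ for distinct $x,y\in\cV$ maximizing $|\tau(x,y)|/\|y-x\|^2$.
  Output a point with the lowest function value computed in this stage.
\end{enumerate}
\end{algorithm}

The tests~\eqref{T2} and~\eqref{T3} are of Armijo and strong Wolfe type. The
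quantity $A_j$ is comparable to the decrease guaranteed in cycle $j$, and $B_j$
is its budget. We call a step \emph{full} if $\alpha_k=\|g_k\|^2/q_k$. Every
direction of a stage, except possibly the last one, yields a full step that
passes all three tests. A stage is \emph{complete} if it reaches Step 8.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{sec:dec} relates the cost of a stage to its decrease, and bounds
that decrease from below. The complexity bounds are proved in
Section~\ref{sec:main} and discussed in Section~\ref{sec:interp}.

\subsection{Decrease lemmas}
\label{sec:dec}

The first two assumptions are those of~\cite{CR22}, and are in force throughout.

\begin{assumption}
\label{as:L}
The gradient of $f$ exists and is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}

\begin{assumption}
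\label{as:low}
The function $f$ is bounded below by $\flow\in\R$. We write
$\Delta=f(x_{\mathrm{init}})-\flow$.
\end{assumption}

The third one is used only for the improved rates.

\begin{assumption}
\label{as:H}
The function $f$ is twice continuously differentiable. There exist
$\nu\in[0,2]$, $M>0$ and, for each $x$, a linear map $T_x$ from $\R^n$ to the
symmetric matrices such that
\[
  \|\nabla^2f(x+s)-\nabla^2f(x)-T_x[s]\|\le M\|s\|^\nu\qquad\forall s\ne0 .
\]
\end{assumption}

For $\nu\le1$, this holds with $T_x=0$ if the Hessian is $\nu$-H\"older continuous
with constant $M$. For $\nu>1$, it holds with $T_x=\nabla^3f(x)$ if the third
derivative is $(\nu-1)$-H\"older continuous with constant $\nu M$.

Within a cycle, we use the rescaled quantities
\[
  v_k=\omega_kd_k,\qquad a_k=\frac{\alpha_k}{\omega_k},\qquad
  h_k=\omega_k^2q_k,\qquad \theta_k=g_k^\T v_{k-1},\qquad
  \delta_k=f(x_k)-f(x_{k+1}),
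\]
with $v_{-1}=0$. Then $x_{k+1}=x_k+a_kv_k$, and $A_j$ is the sum of the accepted
$a_k$. Moreover $a_k\le\pi_k/h_k$, with equality for a full step. The three tests read
\begin{equation}
\label{eq:tests}
  0<h_k/\omega_k\le2L\pi_k,\qquad \delta_k\ge\pi_ka_k/4,\qquad
  |\theta_{k+1}|\le\pi_k/8 .
\end{equation}
The direction update becomes $v_k=v_{k-1}-\omega_kg_k$, which gives
\begin{equation}
\label{eq:v}
  v_k=-\sum_{i\le k}\omega_ig_i,\qquad g_k^\T v_k=\theta_k-\pi_k,\qquad
  \|v_k\|^2=\sum_{i\le k}\omega_i(\pi_i-2\theta_i).
\end{equation}
Whenever $d_k$ is formed, we have $\sum_{i\le k}\omega_i<S_j\le32\epsilon^{-2}$
(for $k=0$, because $\|g_0\|>\epsilon$). We also have $\pi_i\in[1/2,2]$ and
$|\theta_i|\le1/4$ for $i\le k$. Therefore
\begin{equation}
\label{eq:vb}
  g_k^\T v_k\le-\tfrac14,\qquad \|v_k\|\le9/\epsilon .
\end{equation}
In particular $d_k\ne0$, so the method is well defined.

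The \emph{decrease} $P$ of a stage is $f(z_0)$ minus the lowest function value
computed in that stage. The decreases of all stages sum to at most $\Delta$.

\begin{lemma}
\label{le:cost}
Every stage satisfies $\sum_jA_j\le11P$ and uses at most
$3+91\sqrt{LP}/\epsilon$ gradient evaluations. A complete stage satisfies
$P\ge\epsilon^2/(2L)$ and uses at most $96\sqrt{LP}/\epsilon$ gradient evaluations.
\end{lemma}

\begin{proof}
By~\eqref{eq:tests}, accepted steps satisfy $\delta_k\ge a_k/8$, so $A_0\le8P$.
Since $A_j\le4^{-j}A_0$, the first claim follows.

Let $m_j$ be the number of full accepted steps in cycle $j$. By~\eqref{T1}, each
of them has $\alpha_k\ge1/(2L)$, that is, $1/\omega_k\le2La_k$. The
Cauchy--Schwarz inequality gives
\[
  m_j^2\le\sum_{k<m_j}\omega_k\sum_{k<m_j}\frac1{\omega_k}
  \le\frac{64LA_j}{\epsilon^2},
  \qquad\mbox{hence}\qquad \sum_jm_j\le\frac{16\sqrt{8LP}}{\epsilon}.
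\]
Gradients are evaluated at $z_0$, after each full accepted step, at each restart,
and at no more than two other points. Each restart follows a full step, so the
count is at most $3+2\sum_jm_j$. These bounds hold at any time during the stage.
As $P\le\Delta$, the stage is finite.

Finally, the first trial point in~\eqref{eq:q} is $z_0-\nabla f(z_0)/L$. A complete
stage thus has $P\ge\epsilon^2/(2L)$, which implies $3\le5\sqrt{LP}/\epsilon$.
\end{proof}

Since the cost of a stage grows only like $\sqrt P$, it remains to show that $P$ is
large. We do so in normalized units, to which the general case is reduced in
Section~\ref{sec:main}. For the rest of this subsection, suppose that $f$ is twice
continuously differentiable and
\begin{equation}
\label{eq:norm}
  \epsilon=1,\qquad L\ge1,\qquad
  \|\nabla^2f(x+s)-\nabla^2f(x)-T_x[s]\|\le1+\|s\|^2\quad\forall x,s.
\end{equation}
Call a complete stage \emph{slow} if $N\ge\sqrt L$ at its end and $P\le c$. We will
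prove that slow stages do not exist when $c>0$ is a small enough absolute constant.

In this subsection, $C$ and the constants in $\cO(\cdot)$ are absolute and may change
from line to line. They do not depend on $c$, which we decrease finitely many times.
By~\eqref{eq:vb}, the iterates of cycle $j$ and their averages are within $9A_j$ of
each other. We may therefore assume that $\cV$ has diameter at most $1$ in a slow
stage.

For a point $x$ and a unit vector $u$, we write
\[
  \phi(t)=f(x+tu),\qquad \lambda=\phi''(0),\qquad
  \Lambda=1+|\lambda|\le2L,\qquad \rho=u^\T T_x[u]u .
\]
By~\eqref{eq:norm},
\begin{equation}
\label{eq:line}
  |\phi''(t)-\lambda-\rho t|\le1+t^2 .
\end{equation}
We begin with what can be learned from a scan that finds little decrease.

\begin{lemma}
\label{le:scan}
Suppose that $(x,u)$ is scanned with $N\ge\sqrt L$, and that $\phi\ge\phi(0)-D$ at the
scanned points, where $D\ge1/(2L)$. Then
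\begin{equation}
\label{eq:scanb}
  \lambda\ge-C(1+D),\qquad |\phi'(0)|\le C(D+\sqrt D)\sqrt\Lambda,\qquad
  |\rho|\le C(D+\sqrt\Lambda).
\end{equation}
If moreover $\phi(r)\le\phi(0)+D$ for some $r\in(0,1]$, then $|\rho|r\le C(1+D)$.
\end{lemma}

\begin{proof}
Integrating~\eqref{eq:line} twice gives
\begin{equation}
\label{eq:taylor}
  \Big|\phi(t)-\phi(0)-\phi'(0)t-\frac\lambda2t^2-\frac\rho6t^3\Big|
  \le\frac{t^2}2+\frac{t^4}{12}.
\end{equation}
The distances in~\eqref{eq:scan} range from $1/L$ to at least $8\sqrt L$. Hence, for every
$t\in[1/(2L),2\sqrt L]$, there is $s\in[t,2t]$ such that $\pm s$ and $\pm2s$ are scanned.
Applying~\eqref{eq:taylor} at $\pm s$ yields
\[
  \Big|\phi'(0)s+\frac\rho6s^3\Big|\le D+\frac{1+\lambda}2s^2+\frac{s^4}{12}.
\]
The right-hand side is thus nonnegative, and the choice $t=1$ proves the first bound
in~\eqref{eq:scanb}. The same inequality holds with $2s$ in place of $s$. Solving for the
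two terms on the left, we obtain
\[
  |\phi'(0)|\,t+|\rho|\,t^3\le C(D+\Lambda t^2+t^4).
\]
The values $t=\sqrt{\min\{D,1\}/\Lambda}$ and $t=\sqrt\Lambda$ lie in
$[1/(2L),2\sqrt L]$, and give the other two bounds.

For the last claim, \eqref{eq:taylor} gives
$\lambda r^2/2\le D+|\phi'(0)|r+|\rho|r+1$. The first bound in~\eqref{eq:scanb} gives
$\Lambda\le\lambda+C(1+D)$. Hence $X=r\sqrt\Lambda$ satisfies $X^2\le C(1+D)(1+X)$, so
$X\le C(1+D)$. We conclude using $|\rho|r\le C(D+X)$.
\end{proof}

The next lemma is an exact formula for the function value at an averaged point. It
requires no orthogonality between gradients.

\begin{lemma}
\label{le:avg}
Let $z=\bar x_m(S)$ be as in~\eqref{eq:avg}, and let $W_l=\sum_{i\le l}w_i$. Then
$z-x_0=\sum_{l<m}(1-W_l)a_lv_l$, and
\begin{equation}
\label{eq:id}
\begin{split}
  f(x_0)-f(z)={}&\sum_{l<m}(1-W_l)\Big[(1-W_l)\delta_l+\frac{a_l\|v_l\|^2}{S}\Big]\\
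  &-\sum_{i\le m}w_i\tau(x_i,z)-\sum_{i<k\le m}w_iw_k\tau(x_i,x_k).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Telescoping gives the formula for $z-x_0$, as well as
$f(x_0)-\sum_iw_if(x_i)=\sum_{l<m}(1-W_l)\delta_l$. Let
$Q=\frac12\sum_iw_ig_i^\T(x_i-z)$. Since $\sum_iw_i(z-x_i)=0$, we have
\[
  \sum_iw_i\tau(x_i,z)=f(z)-\sum_iw_if(x_i)+Q .
\]
Furthermore,
\begin{align*}
  Q&=\frac12\sum_{i<k}w_iw_k(g_k-g_i)^\T(x_k-x_i)\\
   &=\sum_{i<k}w_iw_k\big[f(x_k)-f(x_i)-g_i^\T(x_k-x_i)-\tau(x_i,x_k)\big]\\
   &=\sum_{l<m}(1-W_l)\Big[-W_l\delta_l+\frac{a_l\|v_l\|^2}S\Big]
     -\sum_{i<k}w_iw_k\tau(x_i,x_k).
\end{align*}
In the last line, we wrote $f(x_k)-f(x_i)$ and $x_k-x_i$ as sums over $i\le l<k$, and
used $\sum_{i\le l}w_ig_i=-v_l/S$ from~\eqref{eq:v}. Combining these relations
proves~\eqref{eq:id}.
\end{proof}

Together, the two lemmas show that a single scan controls all the segments of a stage.

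\begin{lemma}
\label{le:chord}
In a slow stage, $f\le f(z_0)+P$ on $\cV$. Moreover, for distinct $x,y\in\cV$, with
$r=\|y-x\|$ and $u=(y-x)/r$,
\[
  |\tau(x,y)|\le Cr^2\qquad\mbox{and}\qquad
  |\phi''(t)-\phi''(0)|\le C\quad\forall t\in[0,r].
\]
\end{lemma}

\begin{proof}
We may assume that $\cV$ has at least two points. Since
$\tau(x,y)=\int_0^r(r/2-t)\phi''(t)\,dt$ and $r\le1$, inequality~\eqref{eq:line} gives
\begin{equation}
\label{eq:taurho}
  \big|\tau(x,y)+\rho r^3/12\big|\le r^2/2 .
\end{equation}
Let $G$ be the maximum of $|\tau(x,y)|/\|y-x\|^2$ over $\cV$, and let
$\Omega=\max_{\cV}f-f(z_0)\ge0$. A maximizing pair is scanned in Step 8, and all the
hypotheses of Lemma~\ref{le:scan} hold for it with $D=P+\Omega\ge1/(2L)$.
With~\eqref{eq:taurho}, this yields $G\le C(1+P+\Omega)$.

The function value decreases along the accepted iterates of each cycle. If $z\in\cV$ is
an average formed in cycle $j$, the first sum in~\eqref{eq:id} is nonnegative, so
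$f(z)\le f(z_j)+2G(9A_j)^2$. Summing over the cycles gives
\[
  \Omega\le CGP^2\le C(1+P+\Omega)P^2 .
\]
For small $c$, this implies $\Omega\le P$, and then $G\le C$. Now~\eqref{eq:taurho} shows
that $|\rho|r\le C$ for every pair, and~\eqref{eq:line} gives the last claim.
\end{proof}

As a consequence, \eqref{eq:scanb} holds with $D=2P\le1$ for every scan of a slow stage.
We use this to show that the curvature estimates are accurate.

\begin{lemma}
\label{le:curv}
Let $d_k$ be any direction formed in a slow stage, and let $\psi_k(t)=f(x_k+tv_k)$. Then
\[
  h_k\ge\frac1{CP}\qquad\mbox{and}\qquad
  |\psi_k''(t)-h_k|\le C\quad\forall t\in[0,\pi_k/h_k].
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:q} and Taylor's theorem,
\begin{equation}
\label{eq:xi}
  h_k=\psi_k''(\xi)\le L\|v_k\|^2\qquad\mbox{for some }\
  \xi\in\big[0,\pi_k/(L\|v_k\|^2)\big].
\end{equation}
If $d_k$ is not the last direction of the stage, its step is full and accepted. Then
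$\xi\le\pi_k/h_k=a_k\le11P$. The claims follow from Lemma~\ref{le:chord}, applied to
$x_k$ and $x_{k+1}$, and from $\|v_k\|\le9$.

If $d_k$ is the last direction, it is scanned in Step 8. Take $x=x_k$ and
$u=v_k/\|v_k\|$. By~\eqref{eq:vb}, $|\phi'(0)|\ge1/(4\|v_k\|)$, so~\eqref{eq:scanb} gives
$\Lambda\|v_k\|^2\ge1/(CP)$. Since $\|v_k\|\le9$ and $\lambda\ge-C$, for small $c$ we get
\[
  \lambda\ge1,\qquad |\rho|\le C\sqrt\lambda,\qquad
  \bar h:=\psi_k''(0)=\lambda\|v_k\|^2\ge\frac1{CP}\ge16 .
\]
For $t\in[0,4/\bar h]$, we have $t\|v_k\|\le4/\sqrt{\lambda\bar h}\le1/\sqrt\lambda$.
By~\eqref{eq:line}, $|\psi_k''(t)-\bar h|\le C$ on this interval, which contains $\xi$
because $\lambda\le L$. Thus $|h_k-\bar h|\le C$, and $h_k\ge\bar h/2$ for small $c$. It
follows that $\pi_k/h_k\le4/\bar h$, which completes the proof.
\end{proof}

We can now rule out the first way in which a stage may end. As in the analysis of linear CG
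in finite precision~\cite{ST02}, the proof uses relations between consecutive
iterations only.

\begin{lemma}
\label{le:tests}
None of the tests~\eqref{T1}--\eqref{T3} fails in a slow stage. Moreover, in each cycle,
\begin{equation}
\label{eq:theta}
  |\theta_k|\le C\sum_{i<k}a_i,\qquad
  \delta_k\ge a_k\Big(\frac{\pi_k}2-C\sum_{i\le k}a_i\Big).
\end{equation}
The first bound holds whenever steps $0,\dots,k-1$ are full, and the second whenever
$x_{k+1}$ is formed.
\end{lemma}

\begin{proof}
Suppose that $x_{k+1}$ is formed. From $\psi_k'(0)=\theta_k-\pi_k$ and
Lemma~\ref{le:curv},
\[
  \theta_{k+1}=\psi_k'(a_k)=\theta_k-\pi_k+a_kh_k+\cO(a_k),\qquad
  \delta_k=a_k(\pi_k-\theta_k)-\tfrac12a_k^2h_k+\cO(a_k^2).
\]
We have $\theta_0=0$ and $a_kh_k\le\pi_k$, with equality for full steps. This
proves~\eqref{eq:theta}. By Lemmas~\ref{le:cost} and~\ref{le:curv},
$\sum_{i\le k}a_i\le CP$. Hence, for small $c$, test~\eqref{T2} never fails. Neither
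does~\eqref{T3}, which is only applied to full steps.

We turn to~\eqref{T1}. Lemma~\ref{le:curv} gives $q_k>0$, and $q_0\le L\|g_0\|^2$. So let
$k\ge1$. The steps $i<k$ are full and passed~\eqref{T1}, whence
\begin{equation}
\label{eq:gi}
  a_ih_i=\pi_i,\qquad \|g_i\|^2\le4La_i\qquad(i<k).
\end{equation}
Taking $\|s\|=\sqrt L$ in~\eqref{eq:norm} gives $\|T_x[s]\|\le4L$. By linearity of $T_x$,
\[
  \|\nabla^2f(x+s)-\nabla^2f(x)\|\le2+4\sqrt L\,\|s\|\qquad\mbox{if }\|s\|\le1 .
\]
Let $H_i=\nabla^2f(x_i)$. For $i<k$, it follows that both $H_iv_i$ and $H_{i+1}v_i$ are
within $C(1+\sqrt L\,a_i)$ of $(g_{i+1}-g_i)/a_i$. Define
\[
  \chi_i=\frac{g_{i+1}^\T g_i}{a_i},\qquad
  e_{i+1}=\frac{(\beta_{i+1}^{PR}-\beta_{i+1})\|g_i\|^2}{a_i}\qquad(0\le i<k),
\]
and set $e_0=\chi_{-1}=h_{-1}=a_{-1}=0$. The first condition in~\eqref{eq:adm} says that
$|e_i|\le|\chi_{i-1}|$. Any vector $g$ with $\|g\|\ge1$ satisfies
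$\|g\|(1+\sqrt L\,a)\le2\|g\|^2+La^2$. Using~\eqref{eq:gi}, we therefore obtain
\begin{align}
  g_i^\T H_iv_i&=\chi_i-h_i/\omega_i+\cO(\|g_i\|^2+La_i^2)&&(0\le i<k),\label{eq:E1}\\
  g_i^\T H_iv_{i-1}&=e_i+h_{i-1}/\omega_i+\cO(\|g_i\|^2+La_{i-1}^2)&&(0\le i\le k).
  \label{eq:E2}
\end{align}
On the other hand, $\omega_ig_i=v_{i-1}-v_i$. The symmetry of $H_i$,
Lemma~\ref{le:curv} and $1/\omega_i\le2\|g_i\|^2$ give
\[
  g_i^\T H_i(v_{i-1}+v_i)=\frac{v_{i-1}^\T H_iv_{i-1}-v_i^\T H_iv_i}{\omega_i}
  =\frac{h_{i-1}-h_i}{\omega_i}+\cO(\|g_i\|^2).
\]
Compare this with the sum of~\eqref{eq:E1} and~\eqref{eq:E2}. The terms in $h_{i-1}$ and
$h_i$ cancel. By~\eqref{eq:gi} and $a_i\le1$, what remains is
$\chi_i=-e_i+\cO(L(a_{i-1}+a_i))$ for $i<k$. Thus
$|\chi_i|\le|\chi_{i-1}|+CL(a_{i-1}+a_i)$, and summing gives
\[
  |e_k|\le|\chi_{k-1}|\le CLP .
\]
Finally, expand $v_k=v_{k-1}-\omega_kg_k$ to get
\[
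  \frac{v_k^\T H_kv_k}{\omega_k}=\frac{v_{k-1}^\T H_kv_{k-1}}{\omega_k}
  -2g_k^\T H_kv_{k-1}+\omega_kg_k^\T H_kg_k .
\]
The last term is at most $L\pi_k$. By Lemma~\ref{le:curv}, \eqref{eq:E2} and
$\|g_k\|^2\le2/\omega_k$,
\[
  \frac{h_k}{\omega_k}\le\frac{C-h_{k-1}}{\omega_k}+CLP+L\pi_k .
\]
Recall that $h_{k-1}\ge1/(CP)$ and $\pi_k\ge1/2$. For small $c$, the right-hand side is
at most $2L\pi_k$. By~\eqref{eq:tests}, test~\eqref{T1} holds.
\end{proof}

A slow stage can thus end only by exhausting a budget. We exclude this by comparing two
consecutive cycles. The earlier one limits the rate at which $f$ can decrease away from
the restart point, and the later one would exceed that rate.

\begin{lemma}
\label{le:dec}
There is an absolute constant $c>0$ such that, under~\eqref{eq:norm}, every complete stage
that ends with $N\ge\sqrt L$ satisfies $P>c$.
\end{lemma}

\begin{proof}
Suppose that the stage is slow. By Lemma~\ref{le:tests}, it leaves some cycle $j\ge1$ at
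Step 4. Write $\kappa=\kappa_j$ and $B=B_j=4^{-j}A_0$. Then
\[
  A_j=B,\qquad A_{j-1}\le4B,\qquad \kappa_{j-1}=\kappa^2,\qquad S_{j-1}=\kappa^{10}.
\]
The iterates of cycles $j-1$ and $j$ and the point $z_+$ are within $45B$ of each other.
By Lemma~\ref{le:chord}, $\tau=\cO(B^2)$ for any two of them.

\emph{Cycle $j-1$.} In this part, the iterates $x_0,\dots,x_m$ and the weights $w_i$ are
those defining $z_j=\bar x_m(S_{j-1})$. Let $\bar g=\sum_iw_ig_i$ and
$\omega'=S_{j-1}w_m$. The restart condition gives $0<\omega'\le\omega_m$. Since
$S_{j-1}\bar g=-v_{m-1}+\omega'g_m$, relations~\eqref{eq:v} and~\eqref{eq:theta} yield
\[
  S_{j-1}^2\|\bar g\|^2\le\sum_{i<m}\omega_i(\pi_i-2\theta_i)+\omega'(\pi_m-2\theta_m)
  \le S_{j-1}(\kappa^2+CB).
\]
Hence
\begin{equation}
\label{eq:gbar}
  \|\bar g\|^2\le\kappa^{-8}+CB .
\end{equation}
Put $s=z_+-z_j$. From $\sum_iw_ix_i=z_j$, we obtain
\[
  f(z_+)-f(z_j)-\tfrac12\big(\bar g+\nabla f(z_+)\big)^\T s
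  =\sum_iw_i\big[\tau(x_i,z_+)-\tau(x_i,z_j)\big]=\cO(B^2).
\]
If $s\ne0$, then $(z_j,s)$ is scanned, and Lemmas~\ref{le:scan} and~\ref{le:chord} show
that $\phi''\ge-C$ on the segment from $z_j$ to $z_+$. In all cases, therefore,
$\nabla f(z_+)^\T s\ge f(z_+)-f(z_j)-CB^2$. Substituting above gives
\begin{equation}
\label{eq:upper}
  E:=f(z_j)-f(z_+)+\bar g^\T s\le CB^2 .
\end{equation}

\emph{Cycle $j$.} From now on, the iterates and weights are those defining
$z_+=\bar x_m(S)$, where $x_0=z_j$ and $S=\kappa S_j=\kappa^6$. For $l<m$, we have
$W_l<S_j/S=1/\kappa$. By~\eqref{eq:v}, \eqref{eq:theta} and $\pi_i\ge1/\kappa$,
\[
  \delta_l\ge a_l\Big(\frac1{2\kappa}-CB\Big),\qquad
  \frac{\|v_l\|^2}S\ge\frac{W_l}\kappa-CB .
\]
The bracket in~\eqref{eq:id} thus satisfies
\[
  (1-W_l)\delta_l+\frac{a_l\|v_l\|^2}S
  \ge a_l\Big(\frac1{2\kappa}+\frac{\|v_l\|^2}{2S}-CB\Big).
\]
By Young's inequality and~\eqref{eq:gbar},
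\[
  \bar g^\T v_l\ge-\frac{\|v_l\|^2}{2S}-\frac{S\|\bar g\|^2}2
  \ge-\frac{\|v_l\|^2}{2S}-\frac1{2\kappa^2}-CB .
\]
We insert these bounds in the two formulas of Lemma~\ref{le:avg}. Since
$\sum_{l<m}a_l=B$, we find
\begin{equation}
\label{eq:lower}
  E\ge\Big(\frac1{2\kappa}-\frac1{2\kappa^2}\Big)\sum_{l<m}(1-W_l)a_l-CB^2
  \ge\frac{(1-1/\kappa)^2}{2\kappa}\,B-CB^2 .
\end{equation}

\emph{Conclusion.} By concavity, $1-2^{-t}\ge t/2$ on $[0,1]$, so
$1-1/\kappa\ge2^{-j-1}$. Combining~\eqref{eq:upper} and~\eqref{eq:lower} and dividing by
$B>0$ gives
\[
  4^{-j}/16\le CB=C\,4^{-j}A_0 .
\]
The index $j$ cancels, and $A_0\ge1/(16C)$. For small $c$, this contradicts
$A_0\le11P\le11c$.
\end{proof}

\subsection{Main results}
\label{sec:main}

We now drop the normalization~\eqref{eq:norm}. Let $N_\epsilon$ be the total number of
gradient evaluations. Each direction is based at a point of $\cV$, so $N_\epsilon$ also
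bounds the number of CG iterations.

\begin{theorem}
\label{th:main}
There is an absolute constant $C$ with the following property. Under
Assumptions~\ref{as:L} and~\ref{as:low}, for every $\epsilon>0$ and every admissible choice
of the parameters $\beta_k$, the method stops at a point satisfying~\eqref{eq:eps}, and
\begin{equation}
\label{eq:main1}
  N_\epsilon\le C\big(1+L\Delta\,\epsilon^{-2}\big).
\end{equation}
Moreover, for every pair $(\nu,M)$ for which Assumption~\ref{as:H} holds,
\begin{equation}
\label{eq:main2}
  N_\epsilon\le C\Big(1+\sqrt{L\Delta}\,\epsilon^{-1}
  +\Delta\,L^{\frac12}M^{\frac1{2+2\nu}}\,\epsilon^{-\frac{4+3\nu}{2+2\nu}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
If $\Delta=0$, the method stops at once. Otherwise let $\Gamma=L\Delta/\epsilon^2$, and to each
stage associate $\gamma=LP/\epsilon^2$. These numbers sum to at most $\Gamma$. By
Lemma~\ref{le:cost}, a complete stage has $\gamma\ge1/2$ and costs at most
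$96\sqrt\gamma\le96\sqrt2\,\gamma$ gradient evaluations. There are thus at most $2\Gamma$
complete stages, and the method stops. The final stage costs at most $3+91\sqrt\Gamma$.
Summing proves~\eqref{eq:main1}.

Under Assumption~\ref{as:H}, define
\begin{equation}
\label{eq:K}
  R=\min\Big\{\Big(\frac\epsilon M\Big)^{\frac1{1+\nu}},\frac\Delta\epsilon\Big\},
  \qquad K=\sqrt{\frac{LR}\epsilon}\le\sqrt\Gamma .
\end{equation}
Then $\Gamma/K$ is the larger of the last two terms in~\eqref{eq:main2}. If $K<1$,
the bound~\eqref{eq:main2} follows from~\eqref{eq:main1}. Assume therefore that $K\ge1$.

Consider $\tilde f(y)=f(Ry)/(\epsilon R)$. Its gradient $\nabla f(Ry)/\epsilon$ is
$K^2$-Lipschitz continuous. It satisfies Assumption~\ref{as:H} with constant
$MR^{1+\nu}/\epsilon\le1$. Since $\|s\|^\nu\le1+\|s\|^2$, condition~\eqref{eq:norm} holds for
$\tilde f$, with $K^2$ in place of $L$. The map $x\mapsto x/R$ turns our run into a run on
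$\tilde f$ with inputs $1$ and $K^2$ in place of $\epsilon$ and $L$. Indeed, the quantities
$d_k$, $\alpha_k$, $\omega_k$ and $A_j$ are multiplied by $1/\epsilon$, $\epsilon/R$,
$\epsilon^2$ and $1/(\epsilon R)$, respectively. The parameters $\beta_k$, the weights $w_i$
and all tests are unchanged, and scanned points are mapped to scanned points.

By Lemma~\ref{le:dec}, every complete stage that ends with $N\ge K$ has $P>c\,\epsilon R$,
that is,
\begin{equation}
\label{eq:gamma}
  \gamma>cK^2 .
\end{equation}
Its cost is then at most $96\sqrt\gamma\le96\gamma/(\sqrt c\,K)$. The stages that end with
$N<K$ cost less than $K$ altogether. Hence
\[
  N_\epsilon\le K+\frac{96\,\Gamma}{\sqrt c\,K}+3+91\sqrt\Gamma .
\]
Since $K\le\sqrt\Gamma\le\Gamma/K$, this proves~\eqref{eq:main2}.
\end{proof}

The scans do not affect the order of the total evaluation cost when $\nu>0$.

\begin{corollary}
\label{co:evals}
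Let Assumptions~\ref{as:L}--\ref{as:H} hold with $\nu>0$. For fixed $\Delta$, $L$, $M$ and
$\nu$, the method uses $\cO(\epsilon^{-\frac{4+3\nu}{2+2\nu}})$ function evaluations as
$\epsilon\to0$. Under Assumptions~\ref{as:L} and~\ref{as:low} alone, it uses
$\cO(\epsilon^{-2}\log(1/\epsilon))$ function evaluations.
\end{corollary}

\begin{proof}
Outside the scans, $f$ is evaluated at most twice per direction and once per point of
$\cV$, so at most $3N_\epsilon$ times. A complete stage performs at most three scans, each
with $\cO(\log(1/\epsilon))$ evaluations by~\eqref{eq:main1}. There are at most $2\Gamma$
complete stages, which proves the second claim.

If $\nu>0$, the number $K$ in~\eqref{eq:K} is of order $\epsilon^{-\nu/(2+2\nu)}$, and exceeds
$1$ for small $\epsilon$. By~\eqref{eq:gamma}, the number of complete stages is at most
$K+\Gamma/(cK^2)=\cO(\epsilon^{-\frac{4+2\nu}{2+2\nu}})$. As $4+2\nu<4+3\nu$, the cost of the
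scans is of lower order than the claimed bound.
\end{proof}

\subsection{Interpretation of the complexity bounds}
\label{sec:interp}

The bound~\eqref{eq:main1} matches the best order that~\eqref{eq:old} can give, under the
same assumptions on $f$. If the Hessian is $L_2$-Lipschitz continuous, or the third derivative is
$L_3$-Lipschitz continuous, the leading term of~\eqref{eq:main2} is respectively of order
\begin{equation}
\label{eq:two}
  \Delta L^{1/2}L_2^{1/4}\epsilon^{-7/4}\qquad\mbox{or}\qquad
  \Delta L^{1/2}L_3^{1/6}\epsilon^{-5/3}.
\end{equation}
Since the method uses neither $\nu$ nor $M$, one run enjoys the best of all applicable bounds.
Table~\ref{tab:rates} compares them with earlier results.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|c}
Lipschitz derivatives & first & first and second & first and third\\
\hline
Earlier nonlinear CG~\cite{CR22} & $\epsilon^{-2}$ & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
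Earlier first-order methods & $\epsilon^{-2}$ & $\epsilon^{-7/4}$~\cite{LL23}
  & $\epsilon^{-5/3}\log(1/\epsilon)$~\cite{CDHS17,XJC26}\\
Theorem~\ref{th:main} & $\epsilon^{-2}$ & $\epsilon^{-7/4}$ & $\epsilon^{-5/3}$\\
\hline
Lower bounds~\cite{CDHS20,Zhou26} & $\epsilon^{-2}$ & $\epsilon^{-7/4}$ & $\epsilon^{-5/3}$
\end{tabular}
\caption{Orders of dimension-free bounds on the number of gradient evaluations.}
\label{tab:rates}
\end{table}

Zhou~\cite{Zhou26} considers functions of unrestricted dimension whose first $p$ derivatives
have prescribed Lipschitz constants. For small enough $\epsilon$, every deterministic method
needs in the worst case a number of function and gradient queries that is at least a constant
times the first quantity in~\eqref{eq:two} if $p=2$, and the second if $p=3$. Our bounds are thus
optimal in $\Delta$ and in the Lipschitz constants, as well as in $\epsilon$. A lower bound of
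order $\epsilon^{-5/3}$ persists for every $p\ge4$~\cite{Zhou26}, also for randomized
methods~\cite{ZWZ26}. Further Lipschitz derivatives therefore cannot improve the exponent.

Our method asks for more than that of~\cite{CR22} in three respects. First, the parameter
$\beta_k$ must satisfy~\eqref{eq:adm}, which forces it close to $\beta_k^{FR}$ in the later
cycles of a stage. Second, Step 8 as stated stores the points and gradients of the current stage,
and takes $\cO(n|\cV|^2)$ arithmetic operations. Third, $\epsilon$ and $L$ are inputs. If $L$ is
unknown, one can interleave copies of the method with the guesses $2^i$, $i\ge0$, giving copy
$i$ a share of the gradient evaluations proportional to $(i+1)^{-2}$. Applying
Theorem~\ref{th:main} to the first copy with $2^i\ge L$ shows that the orders in $\epsilon$
in~\eqref{eq:main1} and~\eqref{eq:main2} are preserved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
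\section{Application to nonconvex regression}
\label{sec:reg}

The regression experiments in~\cite{CR22} concern objectives of the form
\[
  f(x)=\frac1m\sum_{i=1}^m\ell(u_i^\T x-b_i),
\]
with data $u_i\in\R^n$, $b_i\in\R$ and a nonnegative loss $\ell$. If $\ell^{(p)}$ is
Lipschitz continuous with constant $\ell_p$, then the $p$th derivative of $f$ is Lipschitz
continuous with constant $\frac{\ell_p}m\sum_i\|u_i\|^{p+1}$.

The smoothed biweight loss $\ell(t)=t^2/(1+t^2)$ has bounded derivatives of all orders.
Theorem~\ref{th:main} and Corollary~\ref{co:evals} apply with $\nu=2$, and give
$\cO(\epsilon^{-5/3})$ function and gradient evaluations. For the Tukey biweight loss with
threshold $t_0$, we have $\ell''(t)=1-6(t/t_0)^2+5(t/t_0)^4$ for $|t|\le t_0$, and $\ell''(t)=0$
otherwise. This function is bounded and Lipschitz continuous, but not differentiable at $\pm t_0$.
The results apply with $\nu=1$, and give $\cO(\epsilon^{-7/4})$ evaluations.

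Chan--Renous-Legoubin and Royer observed that nonlinear CG gains more over gradient descent on
the first loss than on the second, and suggested higher-order smoothness as a possible
cause~\cite[Section 4.2]{CR22}. Our bounds are consistent with that suggestion. They concern a
different stepsize and restart rule, however, and we report no experiments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}

We have shown that a restarted nonlinear conjugate gradient method can have a strictly better
complexity than the $\cO(\epsilon^{-2})$ bound of standard gradient descent. The method keeps
that bound under minimal assumptions and adapts to higher-order smoothness. With Lipschitz third
derivatives it attains the optimal order $\epsilon^{-5/3}$, with no logarithmic factor.

It remains to be seen whether the same rate can be reached with a fixed number of stored
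vectors, or with the Polak--Ribi\`ere parameter and no safeguard. We have not tried to optimize
the absolute constants, and the practical value of averaged restarts deserves a numerical study.

\end{document}
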